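# In High-Dimensional Regression, an Inconsistent Estimate of the Propensity Score Can Be a Balancing Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular remedy for prior dogmatism about selection bias is to add an estimated propensity score to the outcome model as a "clever covariate." The usual justification is that the true propensity score balances the confounders. When the number of confounders is proportional to the sample size $N$, however, the propensity score generally cannot be estimated consistently. We ask which estimates balance the confounders anyway. For normal confounders with known covariance, we show that a suitably tuned ridge estimate does, even in directions learned from the outcome. Adding this one covariate gives $\sqrt N$ posterior contraction for the treatment effect under essentially every prior on the remaining coefficients. No sparsity, sample splitting or bias correction is needed. We then show that more accurate estimates fail. If the covariate is the Bayes estimate under a correct prior, there is an outcome model for which the bias has the same order as the amount by which this estimate improves on ridge regression. With a spike-and-slab prior of proportional sparsity, the adjustment can be inconsistent even when there is no selection bias to remove.

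## 1 Introduction

Estimating the effect of an exposure $A_i$ on an outcome $Y_i$ often requires adjusting for a long vector of confounders $X_i\in\mathbb R^P$. Regularizing this adjustment can bias the estimated effect (Hahn et al., 2018). Linero (2021) traces the problem to priors which make the outcome and exposure models independent, and shows that they are dogmatic about the selection bias. Building on Hahn et al. (2020), he recommends a *Z-prior*. One first computes a Bayes estimate $\widehat\phi$ in the regression of $A_i$ on $X_i$, and then fits

$$Y_i\sim \operatorname{Normal}(\gamma A_i+\omega \widehat A_i+X_i^\top b,\ \sigma^2),\qquad \widehat A_i=X_i^\top\widehat\phi, \tag{1}$$

with a flat prior on $(\gamma,\omega)$ and some prior $\Pi$ on $(b,\sigma)$.

If $\widehat A_i$ were the true propensity score $\mathbb E(A_i\mid X_i)$, this would be justified by its balancing property (Rosenbaum and Rubin, 1983; Robins et al., 1992). When $P$ grows like $N$, though, $\widehat\phi$ stays a constant distance from its target $\phi$. Linero (2021) observes that the Z-prior estimate is still unbiased on average over a random effects model, in which the outcome coefficients are a multiple of $\phi$ plus independent noise. This does not say what happens at fixed coefficients, or when the two coefficient vectors are related in some other way.

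We ask whether an inconsistent $\widehat A_i$ can have a balancing property of its own, and how this depends on the prior used to compute it. Our answer has three parts.

1. The ridge estimate with the prediction-optimal penalty balances every fixed linear combination of the confounders at the $N^{-1/2}$ rate of a randomized experiment. It also balances combinations chosen after seeing the outcomes and nearly all of the design (Theorem 1).
2. As a result, (1) gives $\sqrt N$ posterior contraction for $\gamma$ at fixed coefficients, for every positive limit of $P/N$ and essentially every $\Pi$ (Theorem 2). The prior need not be a product measure, log-concave, or close to correct.
3. Improving on ridge regression destroys this property. For the Bayes estimate under a correct prior, we construct an outcome model whose bias is bounded above and below by multiples of the gain over ridge (Theorem 3). The resulting inconsistency occurs for spike-and-slab priors, and for the ordinary ridge prior when the confounders are correlated (Theorem 4).

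**Remark 1.** It is already known that $\gamma$ can be estimated in this regime when the covariance of $X_i$ is known. Celentano and Montanari (2021) correct lasso and ridge fits for their correlated errors, and prove consistency with a bound slower than $N^{-1/2}$. Celentano and Wainwright (2023) develop related corrections for missing data. The $\sqrt N$ rate is attained by the moment estimators of Chen et al. (2024) and the sample-split, bias-corrected ridge estimators of McGrath et al. (2025). These corrections are derived for the particular fits being used. What is new here is that one covariate, computed without the outcome, replaces such corrections for all outcome priors and penalties at once. The closest Bayesian results we know use a consistent propensity score estimate (Ray and van der Vaart, 2020) or require $P=o(N^{3/4})$ for the $\sqrt N$ rate (DiTraglia and Liu, 2025).

### 1.1 Notation

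We write $X$ for the $N\times P$ design matrix and $A,Y,\widehat A$ for the corresponding vectors in $\mathbb R^N$. For $u,u'\in\mathbb R^N$ we set $\langle u,u'\rangle=u^\top u'/N$. The Euclidean and operator norms are $\|\cdot\|$, and $\|b\|_\Sigma^2=b^\top\Sigma b$. The letters $c$ and $C$ denote positive constants, and "with high probability" means with probability tending to one. Distributions and priors may change with $N$. Proofs are given in the Supplementary Material.

### 1.2 The Setting

Let $\phi$ be the population least squares coefficient of $A_i$ on $X_i$, and let $(\gamma_0,\beta_0)$ be those of $Y_i$ on $(A_i,X_i)$. Define the errors by

$$A_i=X_i^\top\phi+\nu_i,\qquad Y_i=\gamma_0A_i+X_i^\top\beta_0+\epsilon_i .$$

We assume the following.

- **D.1** The observations are iid, $X_i\sim\operatorname{Normal}(0,\Sigma)$ with $\Sigma$ known and invertible, and $P/N\to r\in(0,\infty)$.
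- **D.2** For some fixed $k$ and unknown $P\times k$ matrix $U$, the pair $(A_i,Y_i)$ is independent of $X_i$ given $U^\top X_i$.
- **D.3** The fourth moments of $A_i$ and $Y_i$ are bounded. Both $\tau^2=\|\phi\|_\Sigma^2$ and $\sigma_a^2=\mathbb E\nu_i^2$ are bounded away from zero.

The linear models of Linero (2021) satisfy D.2 with $k=2$, whether the coefficients are dense or sparse. Logistic and probit exposures are also covered. If $\mathbb E(Y_i\mid A_i,X_i)=\gamma A_i+f(X_i)$, then $\gamma_0=\gamma$ provided that *either* $f$ or $\mathbb E(A_i\mid X_i)$ is linear. In the absence of unmeasured confounding, this is the causal effect.

By the *ridge covariate* we mean $\widehat A=X\widehat\phi$ with

$$\widehat\phi=(X^\top X+N\lambda\Sigma)^{-1}X^\top A. \tag{2}$$

The penalty should be close to the prediction-optimal value $\eta=P\sigma_a^2/(N\tau^2)$ (Dobriban and Wager, 2018).

- **D.4** The penalty $\lambda>0$ is a function of $A$ and $A^\top X\Sigma^{-1}X^\top A$, and $\lambda=\eta+O_p(N^{-1/2})$.

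This condition requires no knowledge of the parameters. Following Dicker (2014), set

$$\widehat\tau^2=\frac{A^\top X\Sigma^{-1}X^\top A-P\|A\|^2}{N^2},\qquad \widehat\sigma_a^2=\frac{\|A\|^2}{N}-\widehat\tau^2,\qquad \lambda=\frac{P\widehat\sigma_a^2}{N\widehat\tau^2}, \tag{3}$$

with $\lambda=1$ if either estimate is not positive. This choice satisfies D.4 (Section S.1).

## 2 Balance with the Ridge Covariate

Let $w$ be the residual from regressing $A$ on $\widehat A$, and let $Q$ be the projection onto the orthogonal complement of $\operatorname{span}(A,\widehat A)$. The *imbalance* in a direction $d\in\mathbb R^P$ is $w^\top Xd/\|w\|^2$. This is the coefficient of $A$ when $Xd$ is regressed on $(A,\widehat A)$.

Even randomization cannot balance all directions simultaneously when $P$ grows like $N$, so some restriction on $d$ is needed. Call a random vector $d$ *blind* if it is a function of

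$$(A,\ Y,\ \widehat\phi,\ \widehat A,\ QX)$$

and of independent auxiliary randomness. The function may depend on the true parameters. Note that $QX$ retains $N-2$ of the $N$ rows of the design, after a rotation.

**Theorem 1.** *Suppose D.1–D.4 hold. Then $\|w\|^2\ge cN$ with high probability, $w^\top\epsilon=O_p(\sqrt N)$, and every sequence of blind vectors $d$ satisfies*

$$\frac{w^\top Xd}{\|w\|^2}=O_p\!\left(\frac{\|d\|_\Sigma}{\sqrt N}\right).$$

This holds although $\|\widehat\phi-\phi\|_\Sigma$ is bounded away from zero. Two different mechanisms are involved. In the $k$ directions spanned by $U$, the imbalance cancels because of the choice of $\lambda$. In all other directions it is controlled by a symmetry, which holds for every penalty.

To describe the symmetry, take $\Sigma=I$. The normal equation $X^\top(A-\widehat A)=N\lambda\widehat\phi$ involves only the two rows of the design which lie in $\operatorname{span}(A,\widehat A)$. Rotating these two rows about the axis $\widehat\phi$ leaves the ridge fit unchanged. Rotations which also fix the columns of $U$ change the law of the data only through a Jacobian of order one. The part of $X^\top w$ which they move therefore behaves like a vector with uniformly random direction, and it is nearly orthogonal to anything blind. This is the orthogonality principle of Linero (2021), now working in our favor.

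### 2.1 Consequences for Arbitrary Outcome Priors

Integrating $(\gamma,\omega)$ out of (1) leaves a posterior for $(b,\sigma)$ which depends on the data only through $(QY,QX)$. A posterior draw of $b$ is therefore blind. Wager et al. (2016) use an analogous observation in randomized experiments, where a centered regression adjustment is independent of the covariate imbalance. Theorem 1 lets us make this argument for observational data.

**Theorem 2.** *Suppose D.1–D.4 hold. Let $\Pi$ be any nonrandom prior on $(b,\sigma)$ for which the posterior in (1) is proper. Let $(\gamma,\omega,b,\sigma)$ be a posterior draw and put $\beta=b+\omega\widehat\phi$. Under the joint law of the data and the draw,*

$$\gamma-\gamma_0=O_p\!\left(\frac{1+\sigma+\|\beta-\beta_0\|_\Sigma}{\sqrt N}\right). \tag{4}$$

*Suppose also that $\Pi$ is a probability measure and, for some constant $B\geq1$,*

$$\Pi(\sigma\ge 1/B)=1\qquad\text{and}\qquad \Pi(\sigma+\|b\|_\Sigma\le B)\ge e^{-BN}. \tag{5}$$

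*Then $\gamma-\gamma_0=O_p(N^{-1/2})$. Equivalently, the posterior mass of $\{|\gamma-\gamma_0|>M_N/\sqrt N\}$ tends to zero in probability whenever $M_N\to\infty$.*

Condition (5) asks for exponentially small mass on a bounded set, and this set need not contain the truth. With $\sigma$ fixed, it holds for the prior $b\sim\operatorname{Normal}(0,I/P)$ when $\operatorname{tr}\Sigma=O(P)$. It holds for spike-and-slab priors with any slab and an inclusion probability bounded away from one. It even holds for a point mass at $b=0$. By contrast, the ridge prior *without* the covariate $\widehat A$ has a bias of constant order (Linero, 2021, Theorem 1).

The proof of (4) also applies to penalized least squares, with an arbitrary penalty on $b$ and none on $(\gamma,\omega)$. Any minimizer $\widehat b$ computed from $(QY,QX)$ is blind, so

$$\widehat\gamma-\gamma_0=O_p\{N^{-1/2}(1+\|\widehat b-\beta_0\|_\Sigma)\}.$$

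This includes the lasso and best subset selection.

### 2.2 The Ridge Covariate Is the Smallest Possible Adjustment

Rosenbaum and Rubin (1983) show that every balancing score must carry the information in the propensity score. The ridge covariate has a similar property among weighting estimators $u^\top Y$.

**Proposition 1.** *Suppose D.1 holds given $\phi$, where $\phi\sim\operatorname{Normal}(0,\tau^2\Sigma^{-1}/P)$ for a constant $\tau>0$, and $\nu\sim\operatorname{Normal}(0,I)$ independently of $(X,\phi)$. Take $\lambda=P/(N\tau^2)$. Let $u=u(A,X)$ be any weights with $u^\top A=1$ and $u^\top X\phi=o_p(1)$. Then*

$$u^\top\widehat A=o_p(1)\qquad\text{and}\qquad \|u\|\ge\{1-o_p(1)\}/\|w\|.$$

Weights which balance even the single direction $\phi$ must therefore adjust for $\widehat A$. The weights $w/\|w\|^2$ adjust for nothing else, and they have asymptotically the smallest norm.

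## 3 Clever Covariates from Other Priors

The Z-prior is usually built from $\mathbb E(\phi\mid A,X)$ under whichever prior best describes $\phi$. We now examine this practice in its most favorable case, where the prior is exactly right.

- **B.1** The design satisfies D.1, and $X$, $\phi\sim\pi$, $\nu\sim\operatorname{Normal}(0,I)$ and $\epsilon\sim\operatorname{Normal}(0,I)$ are independent.
- **B.2** $\mathbb E\big|\|\phi\|_\Sigma^2-\tau^2\big|\to0$, where $\tau>0$ now denotes a constant.
- **B.3** The vector $\beta_0$ is a function of $\phi$, and $\mathbb E\|\beta_0\|_\Sigma^2=O(1)$.

In this section $\widehat A$ is the ridge covariate with $\lambda=\eta=P/(N\tau^2)$, and $\widetilde A=X\,\mathbb E(\phi\mid A,X)$ is the Bayes covariate. Define

$$G_N=\|\widetilde A-\widehat A\|^2/N .$$

Since $\widetilde A$ is a conditional mean, $\mathbb EG_N=\mathbb E\|\widehat A-X\phi\|^2/N-\mathbb E\|\widetilde A-X\phi\|^2/N$. Thus $G_N$ measures how much the Bayes covariate gains over ridge as an estimate of the propensity score.

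Let $\widetilde\gamma$ be the posterior mean of $\gamma$ in (1) with $\widetilde A$ in place of $\widehat A$. For the outcome prior we take $\sigma=1$ and $b\sim\operatorname{Normal}(0,v\Sigma^{-1}/N)$, for any fixed $v\ge0$.

### 3.1 Gains in Accuracy Become Bias

**Theorem 3.** *Suppose B.1 and B.2 hold. Suppose $\pi$ has a positive, continuously differentiable density whose score $S=-\nabla\log\pi(\phi)$ satisfies $\mathbb E(S^\top\Sigma^{-1}S)=O(N^2)$. Set*

$$\beta_0=\Sigma^{-1}S/N-\eta\phi .$$

*Then B.3 holds, and there are constants $c_1,c_2>0$, depending only on $(r,\tau,v)$, such that*

$$c_1G_N-o_p(1)\ \le\ \mathbb E(\widetilde\gamma-\gamma_0\mid A,X)\ \le\ c_2G_N+o_p(1).$$

Up to scaling, this $\beta_0$ is the difference between the score of $\pi$ and that of the normal prior behind (2). Within this class of priors, the Bayes covariate can remove the bias for every outcome model only if it agrees asymptotically with the ridge covariate.

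### 3.2 Sparsity Priors and Correlated Confounders

It remains to check that $G_N$ does not vanish for priors of interest, and to allow for point masses. Recall from Linero (2021, Proposition 1) that the selection bias in this model is $\Delta(1)=\phi^\top\Sigma\beta_0/(1+\phi^\top\Sigma\phi)$.

**Theorem 4.** *Suppose B.1 holds, together with one of the following.*

*(a) $\Sigma=I$, and the variables $\sqrt P\phi_j$ are iid from a fixed law $\mu$ with second moment $\tau^2<\infty$. The support of $\mu$ has a finite accumulation point, and $\mu\ne\operatorname{Normal}(0,\tau^2)$.*

*(b) $\phi\sim\operatorname{Normal}(0,\tau_\phi^2I/P)$ with $\tau_\phi>0$ fixed. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a law $H$ which is not a point mass.*

*Then $G_N\ge c$ with high probability. Moreover, there is a $\beta_0$ satisfying B.3 for which $\Delta(1)\to0$ in probability but $\widetilde\gamma$ is not consistent for $\gamma_0$.*

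Case (a) includes the Bayesian lasso and the normal spike-and-slab prior with a fixed inclusion probability. Case (b) shows that the matrix $\Sigma$ in (2) cannot be replaced by the identity.

In these examples the unadjusted regression of $Y$ on $A$ is consistent. So is the posterior based on (2) and (3), by Theorem 2 applied conditionally on $\phi$. The bias comes entirely from adjusting for the best available estimate of the propensity score. This does not conflict with the favorable spike-and-slab simulations of Linero (2021), in which $\phi$ has only a handful of nonzero entries and can be estimated accurately.

## 4 Discussion

When the propensity score cannot be estimated consistently, estimating it well and balancing the confounders are different goals. Our results suggest computing the clever covariate from (2) and (3), even when one has good reason to believe that $\phi$ has more structure. Substantive prior information can then go into $\Pi$, where a poor choice does not cost the $\sqrt N$ rate.

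The results have three limitations. First, we assume a normal design with known covariance, and the symmetry behind Theorem 1 uses both assumptions. Second, our notion of balance concerns linear functions of the confounders, and is weaker than the conditional independence of Rosenbaum and Rubin (1983). Third, Theorem 2 gives a contraction rate but does not show that credible intervals have nominal coverage. Finding the outcome priors for which they do is a natural next problem.

# Supplementary Material

All of the procedures are equivariant under invertible linear changes of the covariates. We therefore take $\Sigma=I$ throughout, transforming the priors accordingly. We write $K=XX^\top/N$.

We use the standard fact that the singular values of an $n\times p$ standard normal matrix, with $n\ge p$, lie in $[\sqrt n-\sqrt p-t,\ \sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$. In particular, $\|K\|\le C$ with high probability and $\mathbb E\|X\|^2=O(N)$.

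## S.1 Preliminaries on the Ridge Fit

Rotate the covariates so that the first $k$ coordinate directions contain the columns of $U$ in their span. Write $X=[T,Z]$, where $Z$ has $m=P-k$ columns. By D.2, $Z$ is a standard normal matrix independent of $(T,A,Y)$. Hence $\phi$ and $\beta_0$ are supported on the first $k$ coordinates, and we regard $\phi$ as an element of $\mathbb R^k$ when convenient.

Partition $\widehat\phi=(\theta,\psi)$ in the same way, and put $\widehat\nu=A-\widehat A$. In this section $\approx$ denotes equality up to $O_p(N^{-1/2})$, and $r$ stands for $P/N$. By D.3, the inner products $\langle\cdot,\cdot\rangle$ among the columns of $[T,A,\epsilon]$ are within $O_p(N^{-1/2})$ of their expectations.

We first verify that (3) satisfies D.4. We have $\|T^\top A\|^2/N^2\approx\tau^2$, while $\|Z^\top A\|^2/\|A\|^2$ is $\chi^2_m$ and so equals $P+O_p(\sqrt N)$. Thus $\widehat\tau^2\approx\tau^2$, $\widehat\sigma_a^2\approx\sigma_a^2$ and $\lambda\approx\eta$.

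**Lemma 1.** *Under D.1–D.4,*

1. *$\|T^\top w\|+|\epsilon^\top w|=O_p(\sqrt N)$ and $\langle A,\widehat A\rangle\approx\tau^2$;*
2. *with high probability, $\|\theta\|\le C$ and $\|\psi\|\ge c$;*
3. *with high probability, the least singular value of $[T,A,\widehat A]$ is at least $c\sqrt N$.*

*Proof.* We have $\widehat\nu=\lambda(K+\lambda I)^{-1}A$ and $\widehat\phi=X^\top\widehat\nu/(N\lambda)$. Replacing $\lambda$ by $\eta$ changes $\widehat\nu$ by $O_p(1)$ and $\widehat\phi$ by $O_p(N^{-1/2})$ in norm. We may therefore compute inner products at $\lambda=\eta$. Define

$$W=\eta(ZZ^\top/N+\eta I)^{-1},\qquad a=\frac{\operatorname{tr}W}{N},\qquad a_2=\frac{\operatorname{tr}W^2}{N},\qquad\kappa=\frac{a}{a+\eta}.$$

With high probability $a$, $a_2$, $\kappa$ and $1-\kappa$ are bounded away from zero.

*Trace identities.* Let $W_j$ be $W$ computed without the $j$th column $z_j$ of $Z$. Put $q_j=\langle z_j,W_jz_j\rangle$ and $q_j'=\langle z_j,W_j^2z_j\rangle$. The Sherman–Morrison formula gives $Wz_j=\eta W_jz_j/(\eta+q_j)$. Since $I-W=ZZ^\top W/(N\eta)$, it follows that

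$$1-a=\frac1N\sum_{j}\frac{q_j}{\eta+q_j},\qquad a-a_2=\frac1N\sum_j\frac{\eta q_j'}{(\eta+q_j)^2}.$$

The vector $z_j$ is independent of $W_j$, we have $0\preceq W\preceq W_j\preceq I$, and $W_j-W$ has rank one. Hence $\mathbb E|q_j-a|+\mathbb E|q_j'-a_2|=O(N^{-1/2})$. Substituting and rearranging,

$$1-a\approx r\kappa,\qquad a_2\{a+r\kappa(1-\kappa)\}\approx a^2,\qquad a_2-a^2\approx a_2r\kappa^2. \tag{S.1}$$

*Inner products.* The matrix $W$ is orthogonally invariant and independent of $[T,A,\epsilon]$. For any two columns $u,u'$ of the latter, this gives $\langle u,Wu'\rangle\approx a\langle u,u'\rangle$ and $\langle u,W^2u'\rangle\approx a_2\langle u,u'\rangle$.

Put $R=A-T\theta$. The normal equations give $\widehat\nu=WR$ and $T^\top WR/N=\eta\theta$. Therefore $\theta\approx\kappa\phi$, and

$$\langle A,R\rangle\approx\sigma_a^2+(1-\kappa)\tau^2,\qquad\langle R,R\rangle\approx\sigma_a^2+(1-\kappa)^2\tau^2 .$$

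The definitions of $\kappa$ and $\eta$ give $a(1-\kappa)\tau^2=\eta\kappa\tau^2=r\kappa\sigma_a^2$. Combining this with (S.1),

$$\langle A,\widehat\nu\rangle\approx\sigma_a^2,\qquad\langle\widehat\nu,\widehat\nu\rangle\approx a\sigma_a^2,\qquad T^\top\widehat\nu/N\approx\eta\kappa\phi,\qquad\langle\epsilon,\widehat\nu\rangle\approx0 .$$

Consequently $\langle\widehat A,A\rangle\approx\tau^2$ and $\langle\widehat A,\widehat\nu\rangle\approx\eta\kappa\tau^2$. By Cauchy–Schwarz, $\langle\widehat A,\widehat A\rangle\ge c$ with high probability.

*Conclusions.* We have the identity

$$\langle\widehat A,\widehat A\rangle\,w=\langle\widehat A,A\rangle\,\widehat\nu-\langle\widehat A,\widehat\nu\rangle\,A .$$

Applying $T^\top/N$ to the right side gives $\tau^2\eta\kappa\phi-\eta\kappa\tau^2\phi=0$, up to $O_p(N^{-1/2})$. Applying $\epsilon^\top/N$ also gives $O_p(N^{-1/2})$. This proves the first claim.

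Next, $\|\widehat\phi\|^2\approx\langle\widehat A,\widehat\nu\rangle/\eta\approx\kappa\tau^2$. Hence $\|\psi\|^2\approx\kappa(1-\kappa)\tau^2$, which proves the second claim.

Finally, put $R_\perp=\widehat\nu-aR$. Its inner products with the columns of $[T,A]$ are $O_p(N^{-1/2})$. Also $\langle R_\perp,R_\perp\rangle\approx(a_2-a^2)\langle R,R\rangle$, which is bounded below by (S.1). Together with D.3, this shows that $[T,A,R_\perp]/\sqrt N$ has least singular value bounded below with high probability. Since $\widehat A=(1-a)A+aT\theta-R_\perp$, the third claim follows. ∎

## S.2 Proof of Theorem 1

Let $h$ be the projection of $Z^\top w/\|w\|$ onto $\psi^\perp\subset\mathbb R^m$, and let

$$J=\frac{\det(X^\top X+N\lambda I)}{\det(X^\top QX+N\lambda I)} .$$

Because $I-Q$ has rank two,

$$1\le J\le(1+\|K\|/\lambda)^2=O_p(1). \tag{S.2}$$

The next lemma is an exact finite-sample statement. The device of randomly perturbing an estimating equation to obtain a density is borrowed from Barber and Janson (2022).

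**Lemma 2.** *Condition on $(T,A,Y)$ with $A\ne0$, and suppose $N\ge3$ and $m\ge k+2$. Given the data, let $\Omega$ be uniform on the unit sphere of $\psi^\perp$. For every Borel function $F\ge0$,*

$$\mathbb E\{J^{-1}F(\widehat\phi,\widehat A,QX,h)\}=\mathbb E\{J^{-1}F(\widehat\phi,\widehat A,QX,\|h\|\Omega)\}. \tag{S.3}$$

*Proof.* For $t>0$ and an independent $g\sim\operatorname{Normal}(0,I_P)$, let

$$\widehat\phi_t=(X^\top X+N\lambda I)^{-1}(X^\top A+tg).$$

We first prove (S.3) with $\widehat\phi_t$ in place of $\widehat\phi$, and with $\psi,\widehat A,w,Q,h,J$ all computed from $\widehat\phi_t$. The joint density of $(Z,\widehat\phi_t)$ at $(Z,f)$, divided by $J$, is proportional to

$$\exp\Big(-\frac{\|Z\|_F^2}{2}\Big)\exp\Big(-\frac{\|N\lambda f-X^\top(A-Xf)\|^2}{2t^2}\Big)\det(X^\top QX+N\lambda I). \tag{S.4}$$

Fix $f=(\theta,\psi)$ with $\psi\ne0$, and fix an orthogonal matrix $O$ with $O\psi=\psi$. Consider the map

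$$Z\longmapsto QZ+(I-Q)ZO .$$

It leaves $Z\psi$ unchanged, and therefore also $\widehat A=Xf$, $w$, $Q$ and $QX$. For each value of $Z\psi$, it acts as a linear isometry on the remaining coordinates $Z(I-\psi\psi^\top/\|\psi\|^2)$. Hence it preserves Lebesgue measure and the Frobenius norm $\|Z\|_F$.

For every $u\in\operatorname{span}(A,\widehat A)$, the map sends $Z^\top u$ to $O^\top Z^\top u$. We apply this three times.

- With $u=A$, we see that $\|X^\top A\|$ is unchanged. By D.4, so is $\lambda$.
- With $u=A-Xf$, the last $m$ coordinates of $N\lambda f-X^\top(A-Xf)$ are multiplied by $O^\top$. The first $k$ coordinates are unchanged, so the norm is unchanged.
- With $u=w$, we see that $h$ becomes $O^\top h$.

Every factor of (S.4) is thus invariant. Averaging over Haar-distributed $O$ fixing $\psi$, and then integrating over $f$, proves (S.3) for $t>0$.

Before letting $t\to0$, we rule out two degeneracies at $t=0$. If $\psi=0$, then $\widehat\nu$ is a nonzero vector in $\operatorname{span}(T,A)$ with $Z^\top\widehat\nu=0$. This has probability zero because $m\ge k+1$. If $\widehat A$ is a multiple of $A$, then $A$ is an eigenvector of $TT^\top+ZZ^\top$. This also has probability zero: given $Z^\top A\neq0$, the component of $ZZ^\top A$ orthogonal to $A$ is a nondegenerate normal vector.

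Outside these null events, all quantities in (S.3), including the conditional law of $\Omega$, are continuous at $t=0$. Since $J\ge1$, bounded convergence gives (S.3) for bounded continuous $F$. Finite Borel measures are determined by their integrals against such functions, so the lemma follows. ∎

Now let $d=(d_T,d_Z)$ be blind. Condition on the auxiliary randomness and apply Lemma 2 with $F=(h^\top d_Z)^2/\|d\|^2$, where $0/0=0$. This gives

$$\mathbb E\left\{\frac{(h^\top d_Z)^2}{J\,\|d\|^2}\right\}\le\frac{\mathbb E\|h\|^2}{m-1}\le\frac{\mathbb E\|Z\|^2}{m-1}=O(1).$$

By (S.2) and Markov's inequality, $h^\top d_Z=O_p(\|d\|)$.

Since $w^\top\widehat A=0$, we have $w^\top Z\psi=-w^\top T\theta$. Hence

$$w^\top Xd=w^\top T\Big(d_T-\theta\,\frac{\psi^\top d_Z}{\|\psi\|^2}\Big)+\|w\|\,h^\top d_Z .$$

By Lemma 1 and $\|w\|\le\|A\|$, both terms are $O_p(\sqrt N\|d\|)$. Lemma 1 also gives $\|w\|^2\ge cN$ with high probability and $w^\top\epsilon=O_p(\sqrt N)$. ∎

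## S.3 Proof of Theorem 2

The marginal posterior of $(b,\sigma)$ is proportional to $L\,d\Pi$, where

$$L(b,\sigma)=\sigma^{-(N-2)}\exp\{-\|QY-QXb\|^2/(2\sigma^2)\}.$$

A draw of $b$ can therefore be realized as a blind vector. The projection $d$ of $\beta_0-b$ onto $\widehat\phi^\perp$ is then also blind. It satisfies $w^\top Xd=w^\top X(\beta_0-b)$ and $\|d\|\le\min(\|\beta-\beta_0\|,\|b-\beta_0\|)$.

Given $(b,\sigma)$ and the data, $\gamma$ is normal with mean $w^\top(Y-Xb)/\|w\|^2$ and variance $\sigma^2/\|w\|^2$. Thus, for a standard normal $g_0$,

$$\gamma-\gamma_0=\frac{w^\top\epsilon+w^\top Xd}{\|w\|^2}+\frac{\sigma g_0}{\|w\|}.$$

Theorem 1 gives $\gamma-\gamma_0=O_p\{N^{-1/2}(1+\sigma+\|d\|)\}$, which implies (4). It remains to show that $\sigma+\|b\|=O_p(1)$ under (5).

*A good event.* Put $\ell=\lfloor\min(N,m)/4\rfloor$. Let $\mathcal G$ be the event that

- $\|X\|+\|Y\|\le C\sqrt N$,
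- the least singular value of $QT$ is at least $c\sqrt N$, and
- $QZ$ has at least $\ell$ singular values exceeding $c\sqrt N$.

This event has high probability. The second property follows from Lemma 1. The third follows by considering an $N\times(\ell+2)$ submatrix of $Z$, since $Z-QZ$ has rank at most two. On $\mathcal G$, condition (5) gives $\int L\,d\Pi\ge e^{-C_1N}$ for some constant $C_1$.

*Parameters which fit poorly.* If $\sigma\ge M_1$ or $\|Q(Y-Xb)\|\ge M_1\sqrt N$, then $L\le M_1^{-(N-2)}$. In the second case this follows by maximizing over $\sigma$. For a large constant $M_1$, these parameters have vanishing posterior mass on $\mathcal G$.

*Large parameters which fit well.* Fix $b=(b_T,b_Z)$ with $\|b_Z\|\ge M_2$. Multiplying $Z$ on the right by an orthogonal matrix preserves the law of the data, and leaves $Q$ and $\mathcal G$ unchanged. When computing

$$p(b)=\Pr\{\mathcal G,\ \|Q(Y-Xb)\|\le M_1\sqrt N\},$$

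we may therefore take $b_Z/\|b_Z\|$ to be uniform on the sphere and independent of the data.

Given the data, the event confines the projection of this unit vector onto the top $\ell$ right singular vectors of $QZ$ to a ball of radius $M_1/(cM_2)$. That projection has density at most $(m/2\pi)^{\ell/2}$. A ball of radius $t$ in $\mathbb R^\ell$ has volume at most $(2\pi e/\ell)^{\ell/2}t^\ell$. Hence $p(b)\le(C_2M_1/M_2)^\ell$.

Since $L\le B^N$ holds $\Pi$-almost everywhere, Fubini's theorem bounds the expected posterior mass of these parameters on $\mathcal G$ by $B^Ne^{C_1N}(C_2M_1/M_2)^\ell$. This tends to zero for a large constant $M_2$.

*The remaining parameters.* These satisfy $\sigma\le M_1$, $\|b_Z\|\le M_2$ and $\|Q(Y-Xb)\|\le M_1\sqrt N$. On $\mathcal G$ it follows that $c\|b_T\|\le M_1+C+CM_2$. Thus $\sigma+\|b\|=O_p(1)$. ∎

## S.4 Proof of Proposition 1

Given $(A,X)$, the variable $u^\top X\phi$ is normal with mean $u^\top\widehat A$. By symmetry,

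$$\Pr(|u^\top\widehat A|>t)\le2\Pr(|u^\top X\phi|>t)\to0$$

for every $t>0$. Write $A=w+\alpha\widehat A$. Since $\|\phi\|^2=\tau^2+O_p(N^{-1/2})$, Lemma 1 applied conditionally on $\phi$ gives $\alpha=O_p(1)$. Hence $1=u^\top w+o_p(1)\le\|u\|\|w\|+o_p(1)$. ∎

## S.5 Proof of Theorem 3

Define

$$\delta=\widehat A-\widetilde A,\qquad\zeta=X^\top\nu/N-\eta\phi,\qquad e=\mathbb E(\beta_0-\zeta\mid A,X).$$

We prove a statement which also covers priors without a density.

**Lemma 3.** *Under B.1–B.3, there are $c_1,c_2>0$, depending only on $(r,\tau,v)$, such that*

$$c_1G_N-c_2\|e\|-o_p(1)\le\mathbb E(\widetilde\gamma-\gamma_0\mid A,X)\le c_2G_N+c_2\|e\|+o_p(1).$$

*If $\widetilde\gamma$ is consistent, then $\mathbb E(\widetilde\gamma-\gamma_0\mid A,X)=o_p(1)$.*

*Proof.* Since $(K+\eta I)\widehat A=KA$, we have $X\zeta=(K+\eta I)(\widehat A-X\phi)$. Therefore

$$\mathbb E(X\zeta\mid A,X)=(K+\eta I)\delta. \tag{S.5}$$

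*An orthogonality relation.* Let $f=f_N$ be nonrandom functions on $[0,\infty)$ which are uniformly bounded on compact sets. We claim that

$$\langle f(K)A,\delta\rangle=o_p(1). \tag{S.6}$$

Let $\Theta=\langle f(K)A,\widehat A-X\phi\rangle\,1\{\|K\|\le C\}$. With high probability the left side of (S.6) equals $\mathbb E(\Theta\mid A,X)$, so it suffices to show that $\mathbb E|\Theta|\to0$.

By the rotational invariance of $X$, the law of $(K,X\phi,\nu)$ depends on $\pi$ only through the law of $\|\phi\|$. We may thus give $\phi$ a uniform direction. By B.2 we can then couple it with $\phi^*\sim\operatorname{Normal}(0,\tau^2I/P)$ so that $\mathbb E\|\phi-\phi^*\|^2\to0$. Given $X$, the variable $\Theta$ is a quadratic form of bounded norm in $(\phi,\nu/\sqrt N)$. Replacing $\phi$ by $\phi^*$ therefore changes it by $o(1)$ in $L_1$.

After this replacement, $X\phi^*$ given $(A,X)$ is normal with mean $\widehat A$ and covariance $K(K+\eta I)^{-1}\preceq I$. Hence $\mathbb E\Theta^2=O(1/N)$, which proves (S.6).

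*The bias.* Write $[u,u']=\langle u,(I+vK)^{-1}u'\rangle$. Integrating out $b$ shows that $\widetilde\gamma$ is the generalized least squares estimate

$$\widetilde\gamma=\frac{[\widetilde A,\widetilde A][A,Y]-[A,\widetilde A][\widetilde A,Y]}{D},\qquad D=[A,A][\widetilde A,\widetilde A]-[A,\widetilde A]^2. \tag{S.7}$$

With high probability $A$, $\widehat A$ and $\widetilde A$ have norms at most $C\sqrt N$. For $\widetilde A$ this follows from Jensen's inequality and B.2.

Rescaling $\phi$ to have norm $\tau$ changes $A$ and $\widehat A$ by $o_p(\sqrt N)$. Lemma 1 therefore shows that $\langle A,\widehat A\rangle$ and the Gram determinant of $(A,\widehat A)$ under $\langle\cdot,\cdot\rangle$ are bounded below with high probability. The same holds under $[\cdot,\cdot]$, because $(I+vK)^{-1}\succeq cI$ and this matrix commutes with $K(K+\eta I)^{-1}$. By (S.6),

$$[A,\widetilde A]=[A,\widehat A]+o_p(1),\qquad[\widetilde A,\widetilde A]=[\widehat A,\widehat A]+[\delta,\delta]+o_p(1).$$

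Hence $c\le D\le C$ with high probability. Using (S.6) again,

$$[A,(K+\eta I)\delta]=o_p(1),\qquad[\widetilde A,(K+\eta I)\delta]=-[\delta,(K+\eta I)\delta]+o_p(1).$$

By (S.5), $\mathbb E(Y\mid A,X)=\gamma_0A+(K+\eta I)\delta+Xe$. Substituting in (S.7),

$$\left|\mathbb E(\widetilde\gamma-\gamma_0\mid A,X)-\frac{[A,\widehat A]}{D}\,[\delta,(K+\eta I)\delta]\right|\le C\|e\|+o_p(1).$$

With high probability, $[\delta,(K+\eta I)\delta]$ lies between two positive multiples of $G_N=\langle\delta,\delta\rangle$. This proves the first claim.

On an $(A,X)$-measurable event of high probability, (S.7) gives $|\widetilde\gamma-\gamma_0|\le C(\|\beta_0\|+\|\epsilon\|/\sqrt N)$. The right side is bounded in $L_2$, so uniform integrability gives the second claim. ∎

To prove Theorem 3, note that $\pi(\phi)\exp(-\|A-X\phi\|^2/2)$ and its gradient are both integrable in $\phi$. The gradient therefore integrates to zero, which says that $\mathbb E(S-X^\top\nu\mid A,X)=0$. For $\beta_0=S/N-\eta\phi$ this is $e=0$. Condition B.3 follows from B.2 and the moment bound on $S$, so Lemma 3 applies. ∎

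## S.6 Proof of Theorem 4

In case (a), write $\phi_j=\xi_j/\sqrt P$. In case (b), whitening in an eigenbasis of $\Sigma$ gives independent $\phi_j\sim\operatorname{Normal}(0,\tau_\phi^2l_j/P)$, where the $l_j$ are the eigenvalues. Condition B.2 holds in both cases, with $\tau^2=\tau_\phi^2\int l\,H(dl)$ in (b). In limits we write $\eta$ for $r/\tau^2$.

*Step 1: the gain $G_N$ does not vanish.* Put $y=X^\top A/N$ and $g=X^\top\nu/N$, so that $\zeta=g-\eta\phi$. Let $F\in\mathbb R^P$ be a function of $y$ with $\|F\|\le C$ with high probability. We claim that

$$\langle XF,X\zeta\rangle=(1+r+\eta)F^\top g-\eta F^\top y+o_p(1). \tag{S.8}$$

Condition on $(\phi,X\phi,\nu)$. The part of $X$ orthogonal to $\phi$ remains standard normal, and the Gram matrix of $(X\phi,\nu)$ under $\langle\cdot,\cdot\rangle$ tends to $\operatorname{diag}(\tau^2,1)$. Up to errors of norm $o_p(1)$, we may therefore write

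$$g=g_1/\sqrt N,\qquad y-g=\phi+\tau g_2/\sqrt N, \tag{S.9}$$

where $g_1,g_2$ are standard normal vectors, independent of each other and of $\phi$. In particular $g^\top\zeta\to r$ and $(y-g)^\top\zeta\to-\eta\tau^2$.

Let $\Gamma$ be the projection onto $\operatorname{span}(X\phi,\nu)$. Then

$$\begin{aligned}\langle XF,\Gamma X\zeta\rangle&=\tau^{-2}F^\top(y-g)\,(y-g)^\top\zeta+F^\top g\;g^\top\zeta+o_p(1)\\&=-\eta F^\top(y-g)+rF^\top g+o_p(1).\end{aligned}$$

Under our conditioning, $F$ and $\zeta$ are functions of $\Gamma X$. The matrix $(I-\Gamma)X$ is independent of $\Gamma X$, and in a suitable basis it has $N-2$ iid $\operatorname{Normal}(0,I-\phi\phi^\top/\|\phi\|^2)$ rows. Hence

$$\langle XF,(I-\Gamma)X\zeta\rangle=F^\top(I-\phi\phi^\top/\|\phi\|^2)\zeta+o_p(1)=F^\top g+o_p(1).$$

Adding the two displays proves (S.8).

In case (a), take $F_j=\chi(\sqrt Py_j)/\sqrt P$, where $\chi$ is smooth with compact support. Let $V$ be the sum of $\xi\sim\mu$ and an independent $\operatorname{Normal}\{0,r(1+\tau^2)\}$ variable. By (S.9), the law of large numbers and normal integration by parts, $F^\top g\to r\,\mathbb E\chi'(V)$ and $F^\top y\to\mathbb E\{V\chi(V)\}$. Since $\mathbb EV^2=\tau^2(1+r+\eta)$, the limit of (S.8) is

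$$\eta\big[\mathbb E(V^2)\,\mathbb E\chi'(V)-\mathbb E\{V\chi(V)\}\big].$$

If this vanished for every $\chi$, Stein's characterization would make $V$ a centered normal variable. Dividing characteristic functions would then give $\mu=\operatorname{Normal}(0,\tau^2)$. So the limit is nonzero for some $\chi$.

In case (b), take $F_j=(\bar l-l_j)y_j$, where $\bar l$ is the mean of the $l_j$. By (S.9), $F^\top g\to0$ and $F^\top y\to-\tau_\phi^2\operatorname{Var}(H)$. The limit of (S.8) is again nonzero.

On the $(A,X)$-measurable event $\{\|K\|\le C,\ \|F\|\le C\}$, the left side of (S.8) is bounded in $L_2$. We may therefore take conditional expectations. By (S.5), $\langle XF,(K+\eta I)\delta\rangle$ converges in probability to a nonzero constant. Cauchy–Schwarz now gives $G_N\ge c_0$ with high probability, for some $c_0>0$.

*Step 2: case (b).* Take $\beta_0$ as in Theorem 3, so that $e=0$. By Step 1 and Lemma 3, $\widetilde\gamma$ is inconsistent. Since $\phi^\top S$ is $\chi_P^2$, we have $\phi^\top\beta_0\to r-\eta\tau^2=0$. Thus $\Delta(1)\to0$.

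*Step 3: an approximate score in case (a).* For $\rho>0$, let $V_\rho=\rho\xi+\sqrt\rho\,g_0$, where $\xi\sim\mu$ and $g_0$ is an independent standard normal variable. For a bounded function $s$, define

$$\mathcal R_\rho(s)=\mathbb E\Big[\mathbb E\{s(\xi)-\sqrt\rho\,g_0\mid V_\rho\}^2\Big].$$

We claim that for every $\varepsilon>0$ there is a bounded $s$ with $\mathbb E\{\xi s(\xi)\}=1$ and $\mathcal R_{1/r}(s)\le\varepsilon^2$.

Fix $\rho=1/r$, and suppose that $\chi(V_\rho)\in L_2$ is orthogonal to $\mathbb E\{s(\xi)\mid V_\rho\}$ for all bounded $s$. Then the function $t\mapsto\mathbb E\chi(\rho t+\sqrt\rho\,g_0)$ vanishes $\mu$-almost everywhere. We have $\mathbb E\chi(\rho t+\sqrt\rho\,g_0)^2<\infty$ for at least one $t$, so by Cauchy–Schwarz this function extends to an entire function. It vanishes on the support of $\mu$, which has an accumulation point, and so it vanishes identically. Completeness of the normal location family gives $\chi=0$ almost everywhere.

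The variables $\mathbb E\{s(\xi)\mid V_\rho\}$ are therefore dense among the square-integrable functions of $V_\rho$. Choose bounded $s_n$ with $\mathcal R_\rho(s_n)\to0$. Taking inner products with $V_\rho$ shows that $\mathbb E\{\xi s_n(\xi)\}\to1$. Dividing $s_n$ by this number proves the claim.

For fixed $s$, we also note that $\mathcal R_\rho(s)\le2\|s\|_\infty^2+2\rho$ and that $\mathcal R_\rho(s)$ is continuous in $\rho$. To see the continuity, write $\mathcal R_\rho(s)$ as an integral over the value $x$ of $V_\rho$. The integrand is continuous in $\rho$. By Jensen's inequality it is dominated by

$$\int 2\{\|s\|_\infty^2+(x-\rho t)^2\}\operatorname{Normal}(x\mid\rho t,\rho)\,\mu(dt).$$

This bound and its integral over $x$ are both continuous in $\rho$, so the generalized dominated convergence theorem applies.

*Step 4: conclusion in case (a).* With $s$ from Step 3, set

$$\beta_{0j}=\sqrt P\,s(\xi_j)/N-\eta\phi_j .$$

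Then B.3 holds and $\phi^\top\beta_0\to r-\eta\tau^2=0$, so $\Delta(1)\to0$.

Let $x_j$ be the $j$th column of $X$ and put $\rho_j=\|x_j\|^2/P$. We have

$$\beta_{0j}-\zeta_j=\frac{\sqrt P}{N}\Big\{s(\xi_j)-\frac{x_j^\top\nu}{\sqrt P}\Big\}.$$

Given $X$ and the other coordinates of $\phi$, the statistic $\rho_j\xi_j+x_j^\top\nu/\sqrt P$ is a function of $A$, is sufficient for $\xi_j$, and has the same joint law with $\xi_j$ as $V_{\rho_j}$ has with $\xi$. Jensen's inequality then gives

$$\mathbb E\|e\|^2\le(P/N)^2\,\mathbb E\mathcal R_{\rho_1}(s)\longrightarrow r^2\mathcal R_{1/r}(s)\le r^2\varepsilon^2 .$$

The constants $c_0,c_1,c_2$ do not depend on $s$. For small $\varepsilon$, Lemma 3 and Markov's inequality show that $\mathbb E(\widetilde\gamma-\gamma_0\mid A,X)\ge c_0c_1/2$ with probability at least $1/2$, for all large $N$. By the last claim of Lemma 3, $\widetilde\gamma$ is inconsistent. ∎
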